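# Exponential Memory Advantage for Streaming Spectral Clustering with Non-Concentrated Fidelity Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum fidelity kernels have been proposed for spectral clustering, but it has been unclear when the quantum encoding helps. We identify such a regime without computational assumptions. The data arrive as independent classical samples, and every point has average kernel value at least a constant. The tasks are to compare the Fiedler value with a threshold $\ell$ up to a constant factor and, under an eigenvalue-gap and margin promise, to decide whether two test points lie in the same cluster. For every $n$-qubit feature map, one pass with $O(n\log(1/\ell))$ qubits solves both tasks from $O(1/\ell)$ samples. This sample size is optimal even with unlimited memory. For amplitude encoding on $O(\log(1/\ell))$ qubits, a one-pass classical algorithm with $s\ge\log(1/\ell)$ bits needs $\Omega(1/\ell+1/(s\ell)^2)$ samples. We match this bound up to logarithms when the promised eigenvalue ratio is a large constant. On a second dataset, one $n$-qubit register and $\mathrm{poly}(n)$ bits replace $\Omega(2^n)$ classical bits at equal sample size. The main tool is a dimension-free second-order information inequality for interactive protocols with Gaussian inputs. The advantage concerns memory and samples; we claim none in running time.

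## 1. Introduction

Spectral clustering divides a dataset according to the second eigenvector of the Laplacian of a kernel graph. Kim, Park and Rhee [1] designed compact circuits for this task when the kernel is the fidelity between encoded quantum states [2]. They left open whether there is any regime in which a quantum encoding is advantageous for unsupervised learning. Other quantum algorithms for spectral clustering [3, 4] assume coherent access to the whole dataset and do not address this question.

There is a natural reason to expect a negative answer. If the kernel values are exponentially small, a quantum device cannot resolve them efficiently [5]. If they are not, short classical sketches of the state vectors estimate them to small additive error.

This argument overlooks the entries that determine the clustering. The Fiedler value is governed by the small kernel values *between* clusters, which must be known to relative accuracy on average. A fidelity test never accepts orthogonal states, so it detects a mean overlap $\ell$ in $O(1/\ell)$ trials. We prove that no classical algorithm with small memory can match this rate. Our contributions are:

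- **Sample-optimal clustering with few qubits.** If all degrees are bounded below by a constant, logarithmically many copies of one encoded state suffice to run the random walk of the kernel graph. This gives the Fiedler value to any fixed relative accuracy. It also gives cluster membership under a gap and margin promise (Theorem 1).

- **The classical memory–sample trade-off.** For a large constant eigenvalue ratio and $n=\Theta(\log(1/\ell))$, we determine the classical cost of the same tasks up to logarithms (Theorems 2 and 3). At the optimal sample size $m=\Theta(1/\ell)$, a classical machine needs $\Omega(\sqrt m)$ bits where $O(\log^2m)$ qubits suffice. At $\ell=2^{-5n}$, it needs $\Omega(2^n)$ bits (Theorem 4).

- **A second-order information inequality.** A protocol that exchanges $s$ bits distinguishes independent Gaussian vectors from vectors with correlation $\pm\rho$, of random sign, only to Hellinger distance $O(s\rho^2)$ (Theorem 5).

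Section 2 defines the tasks and the estimators. Section 3 states the theorems and compares them with earlier work. Section 4 gives the datasets that realize the separations, and Section 5 concludes. The proofs are in the appendices.

## 2. Methods

### 2.1 Preliminaries and notation

- **Feature map and fidelity kernel.** A classical record $x$ specifies a circuit $U_x$ and a state $|x\rangle=U_x|0^n\rangle$. The kernel is $\kappa(x,y)=|\langle x|y\rangle|^2$. In *amplitude encoding*, the record describes the unit vector $|x\rangle$ itself.

- **Kernel graph.** A dataset is a finitely supported probability distribution $\mu$ on records. Define
$$d(x)=\mathbb E_{y\sim\mu}\kappa(x,y),\qquad \bar d=\mathbb E_\mu d,\qquad \pi=\frac{d\mu}{\bar d},\qquad P(x,y)=\frac{\kappa(x,y)\mu(y)}{d(x)},$$
where $d\mu$ is the pointwise product. The operator $P$ is positive semidefinite on $L^2(\pi)$. The normalized Laplacian $I-P$ has eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le1$ and real orthonormal eigenfunctions $f_1=1,f_2,\dots$. We put $\theta_j=1-\lambda_j$. The quadratic form is
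$$\langle f,(I-P)f\rangle_\pi=\frac1{2\bar d}\,\mathbb E_{x,y\sim\mu}\,\kappa(x,y)(f(x)-f(y))^2. \tag{1}$$
The *score* of a test point $a$ is $f_2(a)=(Pf_2)(a)/\theta_2$. When $\mu$ is uniform on a training set, this is a positive multiple of the score in [1], evaluated at the exact eigenvector.

- **Non-concentration.** Throughout, $d\ge\delta$ on the support of $\mu$ and at the test points. Then $\delta\mu\le\pi\le\mu/\delta$ and $P(a,y)/\pi(y)\le\delta^{-2}$. By Parseval's identity, every such point $a$ satisfies
$$\sum_j(Pf_j)(a)^2\le\delta^{-2}. \tag{2}$$

- **Streaming algorithms.** An algorithm reads $m$ independent samples from $\mu$, one at a time. Its memory is what it retains between samples. The current record is not charged to either a quantum or a classical algorithm, and classical computation on it is unrestricted.

- **Protocols.** Our classical lower bounds hold in a stronger model. In an *$s$-bit protocol*, each sample has its own holder. A coordinator with unlimited memory conducts an $s$-bit two-party conversation with each holder, interleaving the conversations adaptively. A holder sees its record, its own conversation and public randomness. A streaming algorithm with $p$ passes and $S$ bits is a $2pS$-bit protocol, since the coordinator can send the memory state to each holder and receive the update.

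Logarithms are natural unless marked otherwise. The letters $c,C$ denote positive constants whose values may change.

### 2.2 Tasks and estimators

Fix $0<\ell\le1/4$, $K>1$ and $0<\eta\le1$. Each task must be solved with probability at least $2/3$.

- **GAP.** Decide whether $\lambda_2\le\ell/K$ or $\lambda_2\ge\ell$, given that one of these holds.
- **SIDE.** Two test points $a,a'$ are known in advance. Given that $\lambda_2\le\ell/K$, $\lambda_3\ge\ell$ and $|f_2(a)|,|f_2(a')|\ge\eta$, decide whether their scores have the same sign.

The quantum algorithm is built from the following step.

1. Hold $J$ copies of the current state $|x\rangle$.
2. When a sample $y$ arrives, apply $U_y^\dagger$ to an unused copy and measure it. The outcome $0^n$ has probability $\kappa(x,y)$.
3. On that outcome, discard all copies and prepare $J$ copies of $|y\rangle$. Otherwise wait for the next sample.

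With unlimited copies, the first accepted sample has law $P(x,\cdot)$. The step uses at most $1/\delta$ samples in expectation, and it needs more than $J$ copies with probability at most $e^{-\delta J}$. To draw a point from $\pi$, we test fresh pairs $(x,y)$ until one is accepted and keep $y$.

A SWAP test on two walk positions gives a bounded unbiased estimate of their kernel value. Let $(x_t)$ be a stationary walk, let $(a_t)$ and $(a'_t)$ be walks from the test points, and let $z,z'\sim\pi$, all independent. The two quantities we estimate are
$$q_{\rm gap}=\mathbb E\kappa(x_0,x_t)-\mathbb E\kappa(z,z'),$$
$$q_{\rm side}=\mathbb E\kappa(a_t,a'_t)-\mathbb E\kappa(a_t,z')-\mathbb E\kappa(z,a'_t)+\mathbb E\kappa(z,z').$$

## 3. Theoretical Analysis

### 3.1 Memory and Sample Complexity

**Theorem 1 (Quantum algorithm).** *Let $0<\varepsilon\le1$ and $K\ge1+\varepsilon$. For every $n$-qubit feature map, GAP and SIDE can be solved in one pass with*
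$$m=(2/\delta\eta)^{O(1/\varepsilon)}\,\ell^{-1}\ \text{ samples}\qquad\text{and}\qquad O(\delta^{-1}n\log m)\ \text{ qubits},$$
*where $\eta=1$ for GAP. The algorithm accesses records only through $O(m\log m)$ calls to their circuits $U_x$ and $U_x^\dagger$.*

**Theorem 2 (Lower bounds).** *There are absolute constants $c,\eta_0>0$ with the following property. Let $\delta\le1/12$, $\eta\le\eta_0$, $K>1$ and $\ell\le c$, and use amplitude encoding on $n\ge\log_2(K/c\ell)$ qubits. For each of GAP and SIDE:*

*(i) every algorithm, quantum or classical, needs $m\ge c/\ell$;*

*(ii) every classical $s$-bit protocol with $s\ge\log(1/\ell)$ needs $m\ge c/(s\ell)^2$.*

**Theorem 3 (Matching classical algorithm).** *Fix $\delta$ and $\eta$. There is $K_0$ such that, for every $K\ge K_0$, every $n$-qubit feature map and every $1\le q\le1/\ell$, both tasks can be solved classically in one pass with $(q+n)\,\mathrm{polylog}(1/\ell)$ bits and*
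$$O\!\left(\Big(\frac1\ell+\frac1{(q\ell)^2}\Big)\log\frac1\ell\right)$$
*samples. If one $n$-qubit register is also available, then $n\,\mathrm{polylog}(1/\ell)$ bits and $O(\ell^{-1}\log(1/\ell))$ samples suffice.*

**Theorem 4 (Full state-vector memory).** *There is an absolute $c>0$ such that the following holds for all large $N=2^n$. Use amplitude encoding, and let $\delta\le1/12$ and $2^{-cN}\le\ell\le cN^{-2}$. Every classical $s$-bit protocol with $s\le cN$ that distinguishes $\lambda_2=0$ from $\lambda_2\ge\ell$ needs $m\ge c/(N^4\ell^2)$.*

Theorem 2(ii) rests on the next inequality. Let $\Gamma_r$ be the law of two standard Gaussian vectors in $\mathbb R^D$ whose coordinate pairs are independent, each with correlation $r$. A *rectangle* is a measurable product set $A\times B$. The transcripts of a deterministic $s$-bit conversation partition the inputs into at most $2^s$ rectangles.

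**Theorem 5 (Second-order information inequality).** *There is an absolute $C$ such that, for all $D$, all $s\ge1$, all $0<\rho\le1/2$ and every partition of $\mathbb R^D\times\mathbb R^D$ into at most $2^s$ rectangles $R$,*
$$\sum_R\left(\sqrt{\tfrac12\Gamma_\rho(R)+\tfrac12\Gamma_{-\rho}(R)}-\sqrt{\Gamma_0(R)}\right)^2\le Cs^2\rho^4 .$$

### 3.2 Comparison with Classical Methods and Earlier Separations

Table 1 summarizes Theorems 1–3.

**Table 1.** Worst-case cost of GAP and SIDE. Here $\delta,\eta$ are small constants, $K$ is a large constant, and $n=\Theta(\log(1/\ell))$ is as in Theorem 2. The tilde hides powers of $\log(1/\ell)$.

| Machine | Memory | Samples |
|---|---|---|
| Any | unlimited | $\Theta(1/\ell)$ |
| Classical, one pass | $S\ge\mathrm{polylog}(1/\ell)$ bits | $\tilde\Theta\big(1/\ell+1/(S\ell)^2\big)$ |
| **Quantum, one pass** | $O(\log^2(1/\ell))$ qubits | $\Theta(1/\ell)$ |

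(i) **Classical approximation methods.** Theorem 2 applies to every implementation of the baselines considered in [1]. At sample size $O(1/\ell)$, a one-pass landmark method needs $\Omega(\ell^{-1/2})$ bits. A random-feature method needs that many bits *per sample*, even if it stores all the features. For an iterative eigensolver, the same bound holds for the product of passes and memory.

(ii) **Quantum space advantages.** Exponential space separations are known for other streaming problems [6, 7, 8]. Recent work obtains them for random data [9, 10], including linear classification and dimension reduction in [9]. Gülbahar [11] treats smoothness and spectral estimation when a graph arrives after a signal. In our setting the graph is induced by the samples, the distribution never changes, and the test points are public. We know of no earlier memory separation for spectral clustering.

(iii) **Detecting correlations.** Hadar, Liu, Polyanskiy and Shayevitz [12] show that $s$ bits carry information $O(s\rho^2)$ about a correlation $\rho$. For our problem this gives only $m\gtrsim1/(s\ell)$, which is below the quantum cost. Theorem 5 squares their bound when the sign is random, and this squaring produces the separation. Girish, Sinha, Tal and Wu [13] bound the level-two Fourier weight of protocols by $s^{3/2}\,\mathrm{polylog}\,D$. Their bound allows arbitrary signs on the coefficients, but it controls acceptance probabilities. We need a Hellinger bound, which can be summed over samples. We use their idea of cutting a rectangle along its elongated directions.

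## 4. Results

All our hard datasets have a common form. A record has a *type* $\tau$ and a *payload* $u$, which is a real unit vector orthogonal to three basis vectors $e_0,e_1,e_2$. Its state is
$$|x\rangle=\tfrac{\sqrt3}2\,e_\tau+\tfrac12\,u .$$
The type is uniform on $\{0,1\}$ for GAP and on $\{0,1,2\}$ for SIDE. The test points are $e_0$ and $e_1$. Records of equal type have $\kappa\ge1/4$, so all degrees are at least $1/12$. Let $\omega_{ij}=\mathbb E\langle u,u'\rangle^2$ for independent payloads of types $i$ and $j$.

**Lemma 6.** *There are absolute constants $C_0\ge1$ and $\eta_0>0$ such that:*

*(a) With two types, $\omega_{01}/C_0\le\lambda_2\le C_0\,\omega_{01}$.*

*(b) With three types, let $\{j,k\}=\{1,2\}$. If $\omega_{0j}\ge C_0\ell$ and $\omega_{0k},\omega_{12}\le\ell/(C_0K)$, then the SIDE promise holds with margin $\eta_0$. The test points lie on the same side exactly when $j=1$.*

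Under the hypothesis $H_j$ below, type $0$ is linked to type $j$. Under $H_0$ there is no link.

**Visible links.** Take orthonormal $u_0,u_1,u_2$ and give type $i$ the payload $u_i$. Under $H_j$, a type-0 record instead has payload $u_j$ with probability $C_0\ell$. This dataset gives Theorem 2(i).

**Gaussian links.** Put $u(g)=\operatorname{sgn}(g)/\sqrt D$ for $g\in\mathbb R^D$. Draw independent hidden standard Gaussian vectors $v_1,v_2$ once, and give type $j\ge1$ the payload $u(v_j)$. Each type-0 record has payload $u(g)$ for a fresh $g$. Under $H_0$, $g$ is standard Gaussian. Under $H_j$,
$$g=\sigma\rho\,v_j+\sqrt{1-\sigma^2\rho^2}\,z ,$$
where $z$ is a fresh standard Gaussian vector and $\sigma$ is freshly drawn from $\{-1,0,1\}$ with probabilities $\frac14,\frac12,\frac14$. We take $\rho^2=8C_0\ell$ and $D=\lceil CK/\ell\rceil$.

This dataset gives Theorem 2(ii). For fixed $K$, Theorem 1 handles it with $m=O(1/\ell)$ samples and $O(\log^2m)$ qubits. A one-pass classical machine needs $\Omega(\sqrt m)$ bits at that sample size, and $m^2/\mathrm{polylog}\,m$ samples at polylogarithmic memory.

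**Disjointness links.** Use two types and let $k=N/8$. Draw a hidden uniform $k$-subset $V$ of $[4k-1]$. Type 1 has payload $(1,-\mathbf 1_V)/\sqrt{k+1}$. Type 0 has payload $(1,\mathbf 1_T)/\sqrt{k+1}$ for a fresh $k$-subset $T$. These vectors come from the separation between nonnegative and semidefinite rank in [14]. Under $H_0$, $T$ is uniform subject to $|T\cap V|=1$. Under $H_1$, with probability $p=C_0(k+1)^2\ell$, it is instead uniform subject to $T\cap V=\emptyset$. Thus $\omega_{01}=0$ under $H_0$, and $\omega_{01}=C_0\ell$ under $H_1$.

This dataset gives Theorem 4. At $\ell=N^{-5}$, Theorem 3 handles it with $O(N^5\log N)$ samples, one $n$-qubit register and $\mathrm{poly}(n)$ bits. A one-pass classical machine with $o(N^6)$ samples needs $\Omega(2^n)$ bits.

## 5. Conclusions

Quantum encodings give an unconditional memory advantage in spectral clustering. It arises when the kernel is not concentrated but the clusters are weakly coupled. In the setting of Table 1, and up to logarithms, it occupies exactly the sample sizes between $1/\ell$ and $1/\ell^2$. Below this range no algorithm succeeds, and above it small classical sketches suffice.

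Three limitations remain. The analysis assumes noiseless circuits, and a device that falsely accepts at a rate much above $\ell$ would hide the signal. The bound in Theorem 1 is exponential in $1/\varepsilon$ and becomes useless when $\delta$ is exponentially small. Finally, the matching classical algorithm requires a large constant $K$, although the lower bound holds for every $K>1$.

## References

1. H. Kim, S. Park, J.-K. K. Rhee. Quantum spectral clustering framework via compact circuit structures. arXiv:2309.04465.
2. V. Havlíček et al. Supervised learning with quantum-enhanced feature spaces. *Nature* 567, 2019.
3. I. Kerenidis, J. Landman. Quantum spectral clustering. arXiv:2007.00280.
4. S. Apers, R. de Wolf. Quantum speedup for graph sparsification, cut approximation and Laplacian solving. arXiv:1911.07306.
5. S. Thanasilp, S. Wang, M. Cerezo, Z. Holmes. Exponential concentration in quantum kernel methods. *Nat. Commun.* 15, 2024.
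6. F. Le Gall. Exponential separation of quantum and classical online space complexity. SPAA 2006.
7. D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC 2007.
8. J. Kallaugher, O. Parekh, N. Voronova. Exponential quantum space advantage for approximating maximum directed cut in the streaming model. STOC 2024.
9. H. Zhao et al. Exponential quantum advantage in processing massive classical data. arXiv:2604.07639.
10. A. Bouland, M. Ding, S. Jain. Exponential quantum space advantage in random data streams. arXiv:2610.03645.
11. B. Gülbahar. Exponential quantum memory advantage for late-graph smoothness and spectral estimation. arXiv:2611.21500.
12. U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. arXiv:1901.09100.
13. U. Girish, M. Sinha, A. Tal, K. Wu. Fourier growth of communication protocols for XOR functions. arXiv:2307.13926.
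14. S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62, 2015.
15. M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.
16. A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.* 41, 2012.
17. S. Nakamura, H. Tsuji. The functional volume product under heat flow. Preprint, 2024.
18. T. Courtade, M. Fathi, D. Mikulincer. Stochastic proof of the sharp symmetrized Talagrand inequality. *C. R. Math.*, 2024.
19. M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC 2016.
20. A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.* 106, 1992.
21. T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, L. Trevisan. Improved Cheeger's inequality. STOC 2013.
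22. M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.

## Appendix A. Proof of Theorem 1

Let $\Phi(x)=|x\rangle\langle x|$, so that $\kappa(x,y)=\langle\Phi(x),\Phi(y)\rangle$ in the Hilbert–Schmidt inner product. Put $F_j=\mathbb E_\pi[f_j\Phi]$. Then $\Phi=\sum_jf_jF_j$ on the support of $\mu$, and $\sum_j\|F_j\|^2=1$.

We first bound $\|F_2\|$ from below. The matrix $G=\mathbb E_\mu[f_2\Phi]$ satisfies $\langle\Phi(x),G\rangle=\theta_2d(x)f_2(x)$. Hence $\langle F_2,G\rangle\ge\theta_2\delta$ and $\|G\|^2=\theta_2\bar d\le\theta_2$. By Cauchy–Schwarz,
$$\|F_2\|^2\ge\theta_2\delta^2. \tag{3}$$

Set $\theta_-=1-\ell$ and $\theta_+=1-\ell+\varepsilon\ell/2$. If $\lambda_2\le\ell/K$, then $\theta_2\ge\theta_+$. Choose
$$t=\Big\lceil\frac2{\varepsilon\ell}\log\frac{16}{\eta\delta^2}\Big\rceil .$$
Since $\theta_-/\theta_+\le1-\varepsilon\ell/2$ and $\theta_+\ge e^{-2\ell}$, we have
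$$\theta_-^t\le\frac{\eta\delta^2}{16}\,\theta_+^t,\qquad \theta_+^t\ge(\delta\eta/2)^{O(1/\varepsilon)}. \tag{4}$$

**GAP.** Expanding in eigenfunctions gives $q_{\rm gap}=\sum_{j\ge2}\theta_j^t\|F_j\|^2$. If $\lambda_2\le\ell/K$, this is at least $\delta^2\theta_+^t/2$ by (3). If $\lambda_2\ge\ell$, it is at most $\delta^2\theta_+^t/16$ by (4).

**SIDE.** We have $q_{\rm side}=\langle M_a,M_{a'}\rangle$, where
$$M_a=\mathbb E\Phi(a_t)-F_1=\theta_2^tf_2(a)F_2+\sum_{j\ge3}\theta_j^{t-1}(Pf_j)(a)F_j .$$
The first term has norm at least $\eta\delta\theta_+^t/2$. By (2) and Cauchy–Schwarz, the sum has norm at most $2\theta_-^t/\delta$. By (4), this is at most a quarter of the norm of the first term. The same holds for $a'$. Therefore $q_{\rm side}$ has the sign of $f_2(a)f_2(a')$, and
$$|q_{\rm side}|\ge\tfrac7{64}(\eta\delta\theta_+^t)^2.$$

**Resources.** By Hoeffding's inequality and (4), $(2/\delta\eta)^{O(1/\varepsilon)}$ sequential SWAP tests decide either task with probability $0.9$. They require a total of $L=(2/\delta\eta)^{O(1/\varepsilon)}/\ell$ walk steps and draws from $\pi$. Each of these uses at most $2/\delta$ samples in expectation.

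Stop after $m=\lceil200L/\delta\rceil$ samples, and take $J=\lceil\delta^{-1}\log(100L)\rceil$. The probability of running out of samples or copies is at most $0.02$. At any time the machine holds the $J$ copies for one walk, $O(1)$ further registers and $O(\log m)$ counter bits. It makes $O(LJ+m)=O(m\log m)$ circuit calls. ∎

## Appendix B. Proof of Theorem 5

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$. For a set $A$ of positive measure, put $h_A=-\log\gamma(A)$. Let $b_A$, $C_A$ and $\Sigma_A=C_A+b_Ab_A^\top$ be the mean, covariance and second-moment matrix of $\gamma(\cdot\mid A)$. Write $\psi(t)=t-1-\log t$. We use three standard facts.

- Talagrand's inequality [15]: there is a coupling of $X\sim\gamma$ and $X'\sim\gamma(\cdot\mid A)$ with $\mathbb E|X'-X|^2\le2h_A$.
- Gaussian maximal correlation: under $\Gamma_r$, $|\mathrm{Cov}(f(X),g(Y))|\le|r|\sqrt{\mathrm{Var}f\,\mathrm{Var}\,g}$.
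- Gaussians maximize entropy at fixed covariance, so
$$2h_A\ge|b_A|^2+\operatorname{tr}\psi(C_A)\ge\operatorname{tr}\psi(\Sigma_A). \tag{5}$$

Discard null rectangles. For $R=A\times B$, define
$$p_R(r)=\Gamma_r(R),\qquad h=h_A+h_B,\qquad \beta=\langle b_A,b_B\rangle,\qquad Z=\langle\Sigma_A-I,\Sigma_B-I\rangle .$$
We regard $h,\beta,Z$ as random variables by drawing $R$ with probability $p_R(0)$. The density $M_r$ of $\Gamma_r$ with respect to $\Gamma_0$ is given by
$$\log M_r(x,y)=-\frac D2\log(1-r^2)+\frac{r\langle x,y\rangle-\frac12r^2(|x|^2+|y|^2)}{1-r^2}. \tag{6}$$
At $r=0$, the first two derivatives of $M_r$ are $\langle x,y\rangle$ and $\langle x,y\rangle^2-|x|^2-|y|^2+D$. Hence
$$p_R'(0)=\beta\,p_R(0),\qquad p_R''(0)=Z\,p_R(0). \tag{7}$$

Finally, for any weights $w_R>0$ with $\sum_Rw_R\le1$,
$$\Pr\big(h>\log(1/w_R)+t\big)\le e^{-t}, \tag{8}$$
because the rectangles in this event have $p_R(0)<e^{-t}w_R$. Taking $w_R=2^{-s}$ gives $\|h\|_4\le Cs$.

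### B.1 The first derivative

The next lemma is a relative of the correlation inequality in [16] and of the improved reverse hypercontractivity studied in [17, 18]. We give a direct proof.

**Lemma 7.** *For every rectangle and every $|r|<1$,*
$$\log\frac{p_R(r)}{p_R(0)}\ge\frac{r\beta-2r^2h}{1-r^2}.$$

*Proof.* Draw $(X,Y)\sim\Gamma_r$. Using Talagrand's couplings with independent auxiliary randomness, generate $X'=X+\Delta\sim\gamma(\cdot\mid A)$ from $X$, and $Y'=Y+\Delta'\sim\gamma(\cdot\mid B)$ from $Y$. The law $Q$ of $(X',Y')$ is carried by $R$, so
$$-\log p_R(r)\le\mathrm{KL}(Q\|\Gamma_r)=h+I(X';Y')-\mathbb E\log M_r(X',Y').$$
By data processing, $I(X';Y')\le I(X;Y)=\mathbb E\log M_r(X,Y)$. Therefore
$$\log\frac{p_R(r)}{p_R(0)}\ge\mathbb E\log M_r(X',Y')-\mathbb E\log M_r(X,Y).$$

Expand the right side using (6). Since $\mathbb E\langle\Delta,Y\rangle=r\,\mathbb E\langle\Delta,X\rangle$ and $\mathbb E\langle\Delta',X\rangle=r\,\mathbb E\langle\Delta',Y\rangle$, the terms containing $X$ or $Y$ cancel. What remains is
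$$\frac{r\,\mathbb E\langle\Delta,\Delta'\rangle-\frac12r^2\big(\mathbb E|\Delta|^2+\mathbb E|\Delta'|^2\big)}{1-r^2}.$$
Here $\mathbb E|\Delta|^2+\mathbb E|\Delta'|^2\le2h$, $\mathbb E\Delta=b_A$ and $\mathbb E\Delta'=b_B$. Apply maximal correlation coordinatewise to $\mathbb E[\Delta\mid X]$ and $\mathbb E[\Delta'\mid Y]$. This gives $|\mathbb E\langle\Delta,\Delta'\rangle-\beta|\le|r|h$, and the lemma follows. ∎

**Lemma 8.** *Every countable partition into rectangles satisfies $\|\beta\|_4\le C(1+\|h\|_4)^{1/2}$.*

*Proof.* The ratio $p_R(r)/p_R(0)$ has mean one. By Lemma 7 and Markov's inequality,
$$\Pr(\pm r\beta-2r^2h>t)\le e^{-t}\qquad(0<r<1,\ t\ge0).$$
Hence $\|\beta\|_4\le C/r+2r\|h\|_4$. Take $r=\frac12(1+\|h\|_4)^{-1/2}$. ∎

### B.2 The second derivative

**Lemma 9.** *Every partition into at most $2^s$ rectangles satisfies $\|Z\|_2\le Cs$.*

*Proof.* We refine the partition and bound $Z$ by the squared first derivative of the refinement. Throughout, $(X,Y)\sim\Gamma_0$.

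*The refinement.* For each $R=A\times B$, let $W_A$ be the span of the eigenvectors of $\Sigma_A$ with eigenvalue above $2$. By (5), its dimension satisfies $k_A\le2h_A/\psi(2)\le7h_A$. Let $\xi_A(x)\in\mathbb R^{k_A}$ be the coordinates of the projection of $x$ in an orthonormal basis of $W_A$.

Draw $U$ uniformly from $[0,1]^{k_A}$, and cut $A$ into cells according to the integer vector $z=\lfloor\xi_A(x)+U\rfloor$. Cut $B$ in the same way, with an independent shift and index $z'$. Let $A'\times B'$ be the refined rectangle containing $(X,Y)$, and let $h',\beta'$ be its statistics.

*Its cost.* Fix all shifts. Since $\sum_{j\in\mathbb Z}e^{-j^2}<2$, the weights
$$2^{-s-k_A-k_B}\,e^{-|z|^2-|z'|^2}$$
sum to at most one over the refined rectangles. We have $|z|^2\le2|\xi_A(X)|^2+2k_A$. Moreover,
$$\mathbb E\big[e^{|\xi_A(X)|^2/4}\mid R\big]\le e^{h_A}2^{k_A/2},$$
so $|\xi_A(X)|^2/4$ exceeds $h_A+k_A+t$ with probability at most $e^{-t}$. The same bounds hold for $B$. Together with (8) and $\|h\|_4\le Cs$, they give $\|h'\|_4\le Cs$. By Lemma 8, $\|\beta'\|_4\le C\sqrt s$. Both estimates hold for every choice of shifts.

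*The decomposition.* Now average over the shifts as well. Write $\Sigma_A=\bar C_A+N_A$, where
$$\bar C_A=\mathbb E[C_{A'}\mid R],\qquad N_A=\mathbb E[b_{A'}b_{A'}^\top\mid R].$$
The vector $\xi_A(X)+U-z$ is uniform on the unit cube. So $(U,z)$ predicts $\xi_A(X)$ with error covariance $I/12$, and the compression of $\bar C_A$ to $W_A$ is at most $I/12$. Its compression to $W_A^\perp$ is at most that of $\Sigma_A$, hence at most $2I$. Since $\bar C_A$ is positive semidefinite, it follows that $\bar C_A\preceq3I$.

On $(0,3]$ we have $\psi(t)\ge(t-1)^2/6$. Apply (5) to the cells and use convexity of $\operatorname{tr}\psi$ to get
$$\tfrac16\|\bar C_A-I\|_F^2+\operatorname{tr}N_A\le2\,\mathbb E[h_{A'}\mid R].$$
The cells $A'$ and $B'$ are independent given $R$, so $\langle N_A,N_B\rangle=\mathbb E[\beta'^2\mid R]$. Expanding $Z$ into four terms now gives
$$|Z|\le\|\bar C_A-I\|_F\|\bar C_B-I\|_F+2\operatorname{tr}N_A+2\operatorname{tr}N_B+\langle N_A,N_B\rangle\le\mathbb E[6h'+\beta'^2\mid R].$$
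Thus $\|Z\|_2\le6\|h'\|_2+\|\beta'\|_4^2\le Cs$. ∎

### B.3 From derivatives to Hellinger distance

By (7) and Lemmas 8 and 9, the bounds
$$\sum_R\frac{p_R'(r)^4}{p_R(r)^3}\le Cs^2,\qquad\sum_R\frac{p_R''(r)^2}{p_R(r)}\le Cs^2 \tag{9}$$
hold at $r=0$. We extend them to $|r|\le1/2$.

For $0<r\le1/2$, let $\zeta\sim\gamma$ be independent of $(X,Y)\sim\Gamma_u$. The pair
$$\big(\sqrt r\,\zeta+\sqrt{1-r}\,X,\ \sqrt r\,\zeta+\sqrt{1-r}\,Y\big)$$
has law $\Gamma_{r+(1-r)u}$. For fixed $\zeta$, the preimages $R_\zeta$ of the rectangles again form a partition into at most $2^s$ rectangles. Differentiating at $u=0$ gives
$$(1-r)^jp_R^{(j)}(r)=\mathbb E_\zeta\,p^{(j)}_{R_\zeta}(0),\qquad j=0,1,2.$$
The interchange is valid because the derivatives of $\Gamma_u(E)$ near $u=0$ are bounded uniformly in $E$. The functions $a^4/b^3$ and $a^2/b$ are jointly convex for $b>0$, so Jensen's inequality gives (9) at $r$. For negative $r$, reflect the second vector.

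Define the vectors $F(r)=(p_R(r)^{1/2})_R$ and $G(r)=(p_R(r)^{1/4})_R$. The chain rule and (9) give $\|F''(r)\|_{\ell^2}\le Cs$ and $\|G'(r)\|_{\ell^4}\le C\sqrt s$. For $a,b\ge0$,
$$0\le\sqrt{\frac{a^4+b^4}2}-\frac{a^2+b^2}2\le\frac{(a-b)^2}2 .$$
Apply this with $a=G_R(\rho)$ and $b=G_R(-\rho)$. The square root of the sum in Theorem 5 is then at most
$$\tfrac12\|F(\rho)+F(-\rho)-2F(0)\|_{\ell^2}+\tfrac12\|G(\rho)-G(-\rho)\|_{\ell^4}^2\le Cs\rho^2 .\qquad∎$$

**Corollary 10.** *Let $\Pi$ be the transcript of a deterministic $s$-bit conversation between holders of $X$ and $Y$. Let $Q_0$ and $Q_1$ be the laws of $(Y,\Pi)$ under $\Gamma_0$ and $\frac12(\Gamma_\rho+\Gamma_{-\rho})$, where $0<\rho\le1/2$. Then*
$$\mathrm{KL}\big(Q_0\,\big\|\,\tfrac12(Q_0+Q_1)\big)\le C\big(s+\log(1/\rho)\big)^2\rho^4 .$$

*Proof.* Let $\phi$ be the density of $Q_1$ with respect to $Q_0+Q_1$. The squared Hellinger distance is
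$$H^2=2-2\int\sqrt{\phi(1-\phi)}\,\mathrm d(Q_0+Q_1).$$
Let the holder of $Y$ append the value $\phi(Y,\Pi)$, rounded to an interval of length $\rho^8$. Passing from $(Y,\Pi)$ to this longer transcript replaces $\phi$ by a conditional mean within $\rho^8$ of it. This changes $H^2$ by at most $4\rho^4$. Theorem 5 therefore gives $H^2\le C(s+\log(1/\rho))^2\rho^4$.

The two laws are mutually absolutely continuous. With $t=\mathrm dQ_1/\mathrm dQ_0$, the divergence in the statement equals $\mathbb E_{Q_0}\psi\big(\frac{1+t}2\big)$. Since $\psi(u)\le(u-1)^2/u$, the integrand is at most $(t-1)^2/(2+2t)\le(\sqrt t-1)^2$. So the divergence is at most $H^2$. ∎

## Appendix C. Proofs of the lower bounds

### C.1 Proof of Lemma 6

Write $f=\bar f_\tau+f^\perp$, where $\bar f_i$ is the $\mu$-mean of $f$ on type $i$, and put $v=\mathbb E_\mu(f^\perp)^2$. Let $\mathcal E$ denote the form (1). Pairs of equal type give $\mathcal E(f)\ge cv$, and $\kappa\le1$ gives $\mathcal E(f^\perp)\le Cv$. Across types, $\kappa=\langle u,u'\rangle^2/16$. Since $\sqrt{\mathcal E}$ is a seminorm, we obtain, with absolute constants,
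$$\mathcal E(f)\asymp v+\sum_{i<j}\omega_{ij}(\bar f_i-\bar f_j)^2,\qquad\|f\|_\pi^2\asymp v+\sum_i\bar f_i^2. \tag{10}$$

Let $\nu_i\le3$ be the eigenvalues of the combinatorial Laplacian on the types with weights $\omega_{ij}$. By Courant–Fischer, $\lambda_i\asymp\nu_i$ for $i$ up to the number of types. This proves (a). In (b), $\nu_2\le\frac32(\omega_{0k}+\omega_{12})$ and $\nu_3\ge2\omega_{0j}$. For large $C_0$, this gives $\lambda_2\le\ell/K$ and $\lambda_3\ge\ell$.

Applying (10) to $f=f_2$ gives $v+(\bar f_0-\bar f_j)^2\le C/C_0$. So $f_2$ is within $O(C_0^{-1/2})$ in $L^2(\pi)$ of the function equal to $\bar f_0$ on types $0,j$ and to $\bar f_k$ on type $k$. Each type has $\pi$-mass at least $1/36$, and $f_2$ has mean zero and norm one. For large $C_0$, all three means are therefore bounded away from zero, with $\bar f_0,\bar f_j$ of one sign and $\bar f_k$ of the other.

Finally, $\kappa(e_i,\cdot)$ equals $3/4$ on type $i$ and vanishes elsewhere. Hence $d(e_i)\ge1/4$ and $f_2(e_i)=\bar f_i/\theta_2$. ∎

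### C.2 Reduction to one sample

The following identity is a form of the cut-and-paste argument used in [19]. Given a hidden variable $V$, let the records be independent with law $\mu_0^V$ or $\mu_1^V$, where $\mu_1^V\ge\frac12\mu_0^V$. Fix a deterministic protocol with transcripts $\Pi=(\Pi_1,\dots,\Pi_m)$. Let $\mathbb P_0$ and $\mathbb P_1$ be the two laws of $(V,\Pi)$. Let $\mathbb P^{(i)}$ be its law when only record $i$ is drawn from $\mu_1^V$.

The inputs that produce a given $\Pi$ form a product $\prod_iA_i$. Here $A_i=A_i(\Pi_i)$ is the set of records consistent with the replies of holder $i$. Therefore
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\sum_i\mathbb E_0\log\frac{\mu_0^V(A_i)}{\mu_1^V(A_i)}=\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P^{(i)}). \tag{11}$$
If the protocol distinguishes the two hypotheses with constant advantage, the left side is at least a constant, by Pinsker's inequality.

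### C.3 Proof of Theorem 2

(i) Use visible links. By Lemma 6, an algorithm for GAP distinguishes $H_0$ from $H_1$, and an algorithm for SIDE distinguishes $H_1$ from $H_2$. The corresponding streams have total variation distance at most $C_0\ell m$. Hence $m\ge c/\ell$.

(ii) Use Gaussian links. Under $H_j$, the quantity
$$\mathbb E\big[\langle u(g),u(v_j)\rangle\mid v_j,\sigma=1\big]$$
is an average of $D$ independent variables in $[-1,1]$, each with mean $\frac2\pi\arcsin\rho\ge0.63\rho$. By Chebyshev's inequality, it is at least $\rho/2$ except with probability $O(1/D\rho^2)$. By symmetry in $\sigma$ and Jensen's inequality, we then have $\omega_{0j}\ge\rho^2/8=C_0\ell$.

Every unlinked pair of types has $\mathbb E\,\omega=1/D$. Choose the constant in $D=\lceil CK/\ell\rceil$ large. By Markov's inequality, the conditions of Lemma 6 then hold with probability at least $0.99$ over the hidden vectors. The states fit in $n$ qubits when $c$ is small.

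A protocol for GAP thus distinguishes $H_0$ from $H_1$ with advantage at least $0.3$. A protocol for SIDE distinguishes $H_1$ from $H_2$ with that advantage, and so distinguishes some $H_j$ from $H_0$ with advantage at least $0.15$. Fix its randomness so that the advantage is retained, and apply (11) with $V=(v_1,v_2)$.

To bound the $i$th term, also reveal all types, the other hidden vector, and the Gaussian vectors behind all other type-0 records. This can only increase the divergence. These variables have the same law under $\mathbb P_0$ and $\mathbb P^{(i)}$, and they are independent of $(g_i,v_j)$. Condition on them.

If record $i$ is not of type 0, the two laws coincide. Otherwise a party holding $v_j$ can simulate the coordinator and all other holders. Then $\Pi_i$ is an $s$-bit conversation between holders of $g_i$ and $v_j$, and $(V,\Pi)$ is a function of $(v_j,\Pi_i)$. The pair $(g_i,v_j)$ has law $\Gamma_0$ in one case and $\frac12\Gamma_0+\frac14\Gamma_\rho+\frac14\Gamma_{-\rho}$ in the other.

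By Corollary 10 and $s\ge\log(1/\ell)$, each term of (11) is at most $C(s\ell)^2$. Hence $m\ge c/(s\ell)^2$. ∎

### C.4 Proof of Theorem 4

For $j=0,1$, let $\nu_j$ be uniform on pairs $(V,T)$ of $k$-subsets of $[4k-1]$ with $|V\cap T|=j$. Let $\nu_j^V$ be the conditional law of $T$. Razborov's lemma [20] gives absolute constants $c_1,c_2>0$ such that, for large $k$, every rectangle $R$ satisfies
$$\nu_1(R)\ge c_1\nu_0(R)-2^{-c_2k}. \tag{12}$$

Use disjointness links and fix the randomness of the protocol as above. For small $c$, the hypotheses give $s\le c_2k/2$ and $2^{-c_2k/2}\le p\le1/2$. By Lemma 6(a) and (11), it suffices to bound each term of (11) by $Cp^2$.

Reveal the type of record $i$; only type 0 contributes. In that case, let $Q_1$ and $Q_0$ be the laws of $(V,\Pi)$ when $T_i$ is drawn from $\nu_1^V$ and $\nu_0^V$, with all other records drawn under $H_0$. We must bound $\mathrm{KL}(Q_1\|(1-p)Q_1+pQ_0)$. The likelihood ratio of $Q_0$ to $Q_1$ is
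$$t=\nu_0^V(A_i)/\nu_1^V(A_i)\in[0,\infty],$$
where $A_i$ is now viewed as a family of sets $T$.

For a fixed family $A$, let $B$ consist of those $V$ with $\nu_0^V(A)>(2/c_1)\nu_1^V(A)$. Then $\nu_1(B\times A)\le(c_1/2)\nu_0(B\times A)$, so (12) gives $\nu_0(B\times A)\le(2/c_1)2^{-c_2k}$. There are at most $2^s$ possible families $A_i$. Hence
$$Q_0(t>2/c_1)\le(2/c_1)\,2^{s-c_2k}\le Cp .$$

Put $\tilde t=t$ if $t\le2/c_1$, and $\tilde t=0$ otherwise. Using $-\log(1+u)\le-u+u^2$ for $u\ge-1/2$, the divergence is at most
$$-\mathbb E_{Q_1}\log\big(1+p(\tilde t-1)\big)\le p\,Q_0(t>2/c_1)+p^2\,\mathbb E_{Q_1}(\tilde t-1)^2\le Cp^2 .$$
Thus $m\ge c/p^2$, and $p=O(N^2\ell)$ completes the proof. ∎

## Appendix D. Proof of Theorem 3

We may take $K=K_0$. Put $\ell'=\ell/K_0$, and define the cut weight
$$w(S)=\mathbb E_{x,y\sim\mu}\,\kappa(x,y)\mathbf 1[x\in S,\ y\notin S].$$
In this appendix, $c,C,C_1$ depend only on $\delta$. The constant $K_0$ is chosen last.

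**Step 1: a sparse balanced cut.** We show that if $\lambda_2\le\ell'$, then some set $S^*$ satisfies
$$w(S^*)\le C\ell',\qquad \min\{\mu(S^*),1-\mu(S^*)\}\ge b:=\delta^3/16 .$$
This is an instance of the improved Cheeger phenomenon [21], for which we give a direct proof.

By (2), $|f_2|\le2/\delta$. Since $f_2$ has mean zero and norm one, its positive and negative parts each have $\pi$-mean at least $\delta/4$. So $\{f_2>\delta/8\}$ and $\{f_2<-\delta/8\}$ each have $\pi$-mass at least $\delta^2/16$, and $\mu$-mass at least $b$.

Divide $[-\delta/8,\delta/8]$ into $\lfloor2/\delta\rfloor+1$ intervals of equal length $3\xi$. The interior of one of them receives $\mu$-mass less than $\delta/2$ under $f_2$. Call $x$ *good* if
$$e(x):=\mathbb E_y\,\kappa(x,y)(f_2(x)-f_2(y))^2\le\delta\xi^2/2 .$$
For good $x$, the bound $d(x)\ge\delta$ gives $\mu(|f_2-f_2(x)|<\xi)\ge\delta/2$. Hence the middle third of the chosen interval contains no value of a good point.

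Let $S^*$ be the set where $f_2$ exceeds the midpoint of that interval. Good points on opposite sides of $S^*$ have values at least $\xi$ apart. By (1), $\mathbb Ee\le2\ell'$. Therefore
$$w(S^*)\le2\mu(\text{not good})+\mathbb Ee/\xi^2\le C\ell' .$$

**Step 2: sketches.** We use CountSketch [22]. Round $q$ up to a power of two. Hash the $2^n$ coordinates pairwise independently into $q$ buckets, and add the amplitudes in each bucket with four-wise independent signs. The seed has $O(n+\log q)$ bits. The inner product $Y$ of the sketches of unit vectors $x,y$ has mean $\langle x|y\rangle$ and variance
$$q^{-1}\sum_{i<j}|\bar x_iy_j+\bar x_jy_i|^2\le2/q .$$
For two independent copies $Y,Y'$, the estimator $T=\operatorname{Re}(Y\overline{Y'})$ therefore satisfies
$$\mathbb ET=\kappa(x,y),\qquad\mathbb ET^2\le(\kappa(x,y)+2/q)^2\le2\kappa(x,y)+8/q^2. \tag{13}$$

**Step 3: labels.** Read $r=\lceil(2/\delta)\log(1/\ell')\rceil$ landmarks $z_1,\dots,z_r$. Store $O(\log(r/\ell'))$ sketches of each, with $O(\delta^{-2})$ buckets and fixed seeds. Taking medians, these estimate any given $\kappa(x,z_i)$ to within $\delta/8$, except with probability $\ell'/r$.

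Label $x$ by the first $i$ whose estimate is at least $3\delta/8$, or by $1$ if there is none. For $I\subseteq[r]$, let $S_I$ be the set of points with label in $I$.

Suppose $\lambda_2\le\ell'$, and let $I^*=\{i:z_i\in S^*\}$. If the estimates are accurate and $z_i$ is the first landmark to pass, then $\kappa(x,z_i)\ge\delta/4$ and $\kappa(x,z_j)<\delta/2$ for all $j<i$. For every $x$ we have $\Pr_z(\kappa(x,z)\ge\delta/2)\ge\delta/2$. Also, a random pair has $\kappa\ge\delta/4$ and is separated by $S^*$ with probability at most $8w(S^*)/\delta$. Summing over $i$ gives
$$\mathbb E\,\mu(S_{I^*}\triangle S^*)\le\frac2\delta\cdot\frac{8w(S^*)}\delta+(1-\delta/2)^r+\ell'\le C\ell' .$$
Changing a set on mass $u$ changes its cut weight by at most $2u$. So, for large $K_0$ and with probability $0.99$, we have $w(S_{I^*})\le C\ell'$, and both sides of this cut have mass at least $7b/8$.

**Step 4: estimating all cuts.** Read the next samples in pairs, computing $T$ with fresh seeds for each pair. Accumulate the results in an $r\times r$ table indexed by the two labels. For each $I$, this averages the variable $T\,\mathbf 1[x\in S_I,\ y\notin S_I]$. By (13), that variable has mean $w(S_I)$ and variance at most $2w(S_I)+8/q^2$.

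By Chebyshev's inequality, $C(1/\ell'+1/(q\ell')^2)$ pairs give error at most $(w(S_I)+\ell')/2$ with probability $3/4$. Medians over $O(r)$ independent tables make this hold for all $2^r$ sets with probability $0.99$. With the same probability, another $O(r)$ samples estimate every $\mu(S_I)$ to within $b/8$.

Accept $I$ if both sides have estimated mass at least $b/2$ and the estimated cut weight is at most $C_1\ell'$. For a suitable $C_1$, Step 3 shows that some $I$ is accepted when $\lambda_2\le\ell'$. Conversely, for any accepted $I$, equation (1) shows that the function $g=\mathbf 1_{S_I}-\pi(S_I)$ satisfies
$$\|g\|_\pi^2\ge c,\qquad\langle g,(I-P)g\rangle_\pi=w(S_I)/\bar d\le C\ell/K_0. \tag{14}$$

**Step 5: the decisions.** For large $K_0$, (14) is impossible when $\lambda_2\ge\ell$. So the existence of an accepted set decides GAP.

For SIDE, take an accepted set and write $g=\alpha f_2+g'$ with $g'\perp f_1,f_2$. Since $\lambda_3\ge\ell$, (14) gives $\|g'\|_\pi^2\le C/K_0$, and hence $|\alpha|\ge c$ for large $K_0$. By (2),
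$$|(Pg)(a)-\alpha\theta_2f_2(a)|\le\|g'\|_\pi/\delta .$$
For $K_0$ large in terms of $\delta$ and $\eta$, the number $(Pg)(a)$ thus has the sign of $\alpha f_2(a)$ and magnitude at least $c\eta$. It equals
$$\frac{\mathbb E\,\kappa(a,y)\mathbf 1_{S_I}(y)}{\mathbb E\,\kappa(a,y)}-\frac{\mathbb E\,\kappa(x,y)\mathbf 1_{S_I}(y)}{\mathbb E\,\kappa(x,y)} .$$
Both denominators are at least $\delta$. By (13), $O(1)$ further samples determine its sign with probability $0.99$. Doing the same for $a'$ decides SIDE.

**Resources.** A sketch has expected squared norm one. So, with probability $0.99$, all stored numbers are at most $\mathrm{poly}(1/\ell)$. Rounding them to $O(\log(1/\ell))$ bits then causes negligible error. The memory is $(q+n)\,\mathrm{polylog}(1/\ell)$ bits, and Step 4 dominates the sample count.

With an $n$-qubit register, replace $T$ by the indicator that measuring $U_y^\dagger|x\rangle$ gives $0^n$. This satisfies (13) without the term $8/q^2$, and the $q$-bucket sketches are no longer needed. This proves the last assertion of Theorem 3. ∎
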